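# Temporal Decision Trees and Prefix Codes: A Short Proof of the Minimum Cost Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

A temporal decision tree selects a recovery action from sensor readings, and must do so by a deadline that depends on the unknown fault. Console, Picardi and Theseider Dupré determined the least expected cost that such a tree can have. We give a short proof of their theorem by writing each fault situation as a word that ends at its deadline. Pairwise indistinguishability then becomes the prefix relation, and an optimal tree simply reads until it has seen one of these words. We also give a short proof of the optimality criterion for their tree-building algorithm.

## 1. Introduction

When the control unit of a vehicle detects a fault, it has little time to react. Watching the sensors for longer may identify the fault and permit a cheap recovery action. Some of the faults under suspicion, however, may tolerate no further delay, and the unit must then take an action strong enough for all remaining suspects.

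*Temporal decision trees* were introduced for this task by Console, Picardi and Theseider Dupré (2001). The main theorem of their journal paper (2003, Theorem 20), a paper we refer to as CPT, identifies the best that such a tree can do. The fault situations fall into classes of indistinguishable ones, and the minimum expected cost is that of treating each class separately.

The proof in CPT passes through three propositions and three lemmas. It introduces an order of discriminating power on trees, and it tracks a deadline that moves as suspects are eliminated. Here both devices are replaced by one change of representation: we cut the readings of each situation at its own deadline and regard the result as a word. Each half of the theorem then takes one paragraph, and no outside result is needed.

Section 2 fixes the definitions. Section 3 states the theorem and introduces the words. Section 4 treats the algorithm of CPT, and section 5 compares the argument with earlier work. The proofs are in Appendix A.

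## 2. Basic Notions on Temporal Decision Trees

The notions in this section are those of CPT, in lighter notation.

### 2.1 Fault Situations and Recovery Actions

**Definition 1** A *temporal example-set*, or *te-set*, consists of a finite nonempty set $\mathbb E$ of *fault situations* and a finite set $\mathbb O$ of *observations*. An observation $o$ is a pair formed by a sensor and a time $t(o)$. Each $x\in\mathbb E$ has a reading $\mathbf{Val}(x,o)$ for each $o$, a deadline $\mathbf{Dl}(x)$, a recovery action $\mathbf{Act}(x)$ and a probability $P(x)>0$. The probabilities sum to 1. ◇

In CPT, $\mathbb O$ is the full product of the sensors and the time labels; we allow any finite set. Positivity of $P$ is implicit in their Definition 6, which conditions on arbitrary nonempty subsets of $\mathbb E$.

**Definition 2** The recovery actions carry a strict partial order $\prec$, read "is weaker than". A *compound action* is a set of pairwise incomparable actions. We write $A\preceq A'$ if each member of $A$ is equal to or weaker than a member of $A'$. A *cost function* $\chi$ on compound actions satisfies $\chi(A)<\chi(A')$ whenever $A\preceq A'$ and $A\ne A'$.

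For nonempty $S\subseteq\mathbb E$, let $\mathbf{Act}(S)$ be the set of maximal elements of $\{\mathbf{Act}(x)\mid x\in S\}$, and put $c(S)=\chi(\mathbf{Act}(S))$. ◇

If $S\subseteq S'$, each action occurring in $S$ is equal to or weaker than a maximal action of $S'$. Hence

$$S\subseteq S'\quad\Longrightarrow\quad c(S)\le c(S'). \tag{1}$$

The main theorem uses no other property of actions.

### 2.2 Trees and Their Cost

**Definition 3** A *temporal decision tree* is a finite rooted tree in which each inner node tests an observation and branches on its reading. The times of the tests do not decrease along a path from the root. Let $\mathbb E_n$ be the set of situations whose readings lead to node $n$. The tree is *compatible* with the te-set if:

- each situation $x$ reaches a leaf, meeting only tests of time at most $\mathbf{Dl}(x)$;
- each leaf $l$ is labelled with $\mathbf{Act}(\mathbb E_l)$.

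For a compatible tree $\mathbf T$, we denote by $\mathbf T(x)$ the set of situations that reach the same leaf as $x$. ◇

We omit the branches that no situation follows. They have probability zero, and can be restored as dummy leaves if an edge is wanted for every possible reading.

**Definition 4** The *expected cost* $\mathcal X(\mathbf T)$ of a compatible tree is the value at its root of the function given by $\mathcal X(l)=c(\mathbb E_l)$ at a leaf and by

$$\mathcal X(n)=\sum_{m\text{ child of }n}\frac{P(\mathbb E_m)}{P(\mathbb E_n)}\,\mathcal X(m)$$

at an inner node. ◇

Clearing the denominator shows that $P(\mathbb E_n)\mathcal X(n)$ is the sum of the same quantity over the children of $n$, hence over the leaves below $n$. Each situation reaches exactly one leaf, so

$$\mathcal X(\mathbf T)=\sum_{l\text{ leaf}}P(\mathbb E_l)\,c(\mathbb E_l)=\sum_{x\in\mathbb E}P(x)\,c(\mathbf T(x)). \tag{2}$$

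## 3. The Problem of Minimizing Expected Cost

In this section we state the theorem and describe the representation on which its proof rests.

### 3.1 The Cost of a Te-set

**Definition 5** Situations $x$ and $y$ are *pairwise indistinguishable*, written $x\sim y$, if they have the same reading on every observation $o$ with $t(o)\le\min\{\mathbf{Dl}(x),\mathbf{Dl}(y)\}$. The transitive closure of $\sim$ is an equivalence relation $\approx$, and $[x]$ denotes the class of $x$. The *expected cost of the te-set* is

$$\overline{\mathcal X}=\sum_{\eta\in\mathbb E/\approx}P(\eta)\,c(\eta)=\sum_{x\in\mathbb E}P(x)\,c([x]). \tag{3}$$

◇

Definition 17 of CPT prints a strict inequality on the time, but the proof of their Lemma 26 uses the weak one, and the theorem requires it. Indeed, take two equiprobable situations with deadline 0, different readings at time 0, and actions $a\prec b$. The strict inequality would make them one class of cost $\chi(b)$, whereas a single test achieves $(\chi(a)+\chi(b))/2$.

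**Theorem 6** (CPT, Theorem 20) *For every te-set and every cost function:*

*(i) some compatible temporal decision tree $\overline{\mathbf T}$ has $\mathcal X(\overline{\mathbf T})=\overline{\mathcal X}$;*

*(ii) every compatible temporal decision tree $\mathbf T$ has $\mathcal X(\mathbf T)\ge\overline{\mathcal X}$.*

### 3.2 Each Situation Is a Word

List the observations as $o_1,o_2,\ldots$ in order of time, breaking ties arbitrarily.

**Definition 7** The *record* of a situation $x$ is the word

$$\mathbf{rec}(x)=\mathbf{Val}(x,o_1)\,\mathbf{Val}(x,o_2)\cdots\mathbf{Val}(x,o_k),$$

where $o_1,\ldots,o_k$ are the observations of time at most $\mathbf{Dl}(x)$. ◇

The positions present in both of two records are exactly the observations made by the earlier of the two deadlines. Counting a word as a prefix of itself, Definition 5 therefore says:

$$x\sim y\quad\Longleftrightarrow\quad\text{one of }\mathbf{rec}(x),\ \mathbf{rec}(y)\text{ is a prefix of the other.} \tag{4}$$

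The optimal tree is given by a single rule: *test $o_1,o_2,\ldots$ in turn, and stop as soon as the word read is the record of some situation.*

**Example 1** *Consider five equiprobable situations and one sensor, which reads low or high at times 0, 1 and 2. The actions $a\prec b$ cost 10 and 20.*

| | $x_1$ | $x_2$ | $x_3$ | $x_4$ | $x_5$ |
|---|---|---|---|---|---|
| **Dl** | 2 | 2 | 1 | 2 | 0 |
| **rec** | lll | llh | ll | lhh | h |
| **Act** | $a$ | $b$ | $a$ | $a$ | $b$ |

*The rule stops on the words* ll, lhh *and* h. *Its leaves hold the three classes $\{x_1,x_2,x_3\}$, $\{x_4\}$ and $\{x_5\}$, and its cost is $\frac35\cdot20+\frac15\cdot10+\frac15\cdot20=18$. Although $x_1\not\sim x_2$, no compatible tree separates them, because both records extend that of $x_3$.* ◇

## 4. The Algorithm

The tree just described may contain many needless tests. CPT obtain smaller trees by skipping ahead in time, and they characterize the skips that preserve optimality. We include that characterization for completeness; the proof of Theorem 6 does not depend on it.

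Write $\mathbf{Dl}(S)$ for the least deadline in $S$. Figure 1 restates their generic algorithm, which starts from $\mathrm{Build}(\mathbb E,\mathbb O)$.

> $\mathrm{Build}(S,O)$
>
> 1. Let $U$ consist of the observations in $O$ that are not constant on $S$. Call $o\in U$ *available* if $t(o)\le\mathbf{Dl}(S)$.
> 2. If all situations in $S$ have the same action, or no observation is available, return a leaf labelled $\mathbf{Act}(S)$.
> 3. Choose an available $o$, and put $O'=\{p\in U\mid t(p)\ge t(o)\}$.
> 4. Return a node testing $o$, with a subtree $\mathrm{Build}(S_v,O')$ for each nonempty $S_v=\{x\in S\mid\mathbf{Val}(x,o)=v\}$.

Figure 1: The tree-building scheme of CPT.

Let $[x]_{S,O}$ and $\overline{\mathcal X}(S,O)$ denote the class of $x$ and the cost (3) in the te-set restricted to $S$ and $O$, with probabilities conditioned on $S$. The choice in step 3 is *safe* if $\overline{\mathcal X}(S,O')=\overline{\mathcal X}(S,O)$. Within a call, this depends only on the time chosen.

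**Proposition 8** (CPT, Propositions 21–23 and 25)

*(i) In step 3, $\overline{\mathcal X}(S,O')$ is a nondecreasing function of the time chosen, and the safe times form a nonempty initial segment of the available times.*

*(ii) The algorithm returns a compatible tree $\mathbf T$. We have $\mathcal X(\mathbf T)\ge\overline{\mathcal X}$, with equality if and only if every choice made is safe.*

Thus any rule for choosing among safe observations gives an optimal tree. CPT use the entropy heuristic of Quinlan (1986).

## 5. Conclusions

Once each deadline is expressed as the length of a word, the minimum cost theorem reduces to two facts. A compatible tree cannot tell a record from its extensions, and the tree that stops at the first complete record has only extensions of that record at each leaf.

The closest earlier argument is that of CPT, and we know of no other proof of their theorem. Several ingredients are theirs. Formula (2) corresponds to their Proposition 15 and equation (16). The fact that no tree splits a class is their Lemma 26. Our stopping rule produces the same tree as their Lemma 27, up to unreachable branches.

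The contribution here is the encoding by records, which removes the following steps:

- The optimal tree is no longer specified through the deadlines of the sets at its nodes. The case distinction on which situation attains the deadline of a leaf (Lemma 27) disappears with them.
- The argument by contradiction at a common ancestor (Lemma 26) becomes the observation that a word and its extensions follow the same path.
- The lower bound no longer passes through the optimal tree (Lemma 28), so the order of discriminating power and its relation to cost (Definition 13 and Proposition 16) are not needed.

For Proposition 8, CPT use an induction on nested sums over quotient sets, and write out only the "if" direction of the criterion. We use the same facts about classes, but follow one situation down the tree, which gives both directions at once.

The idea of keeping the words of a set that have no proper prefix in it is classical. Such words form a prefix code, and $\overline{\mathbf T}$ is the tree representing that code (Berstel, Perrin, & Reutenauer, 2010, chapter 3), or its trie (Fredkin, 1960). Fischer (2011) gives a similar picture in probability, where the information available at a stopping time is described by truncated paths.

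The argument relies on waiting being free until the deadline. It does not cover the soft deadlines suggested by CPT, under which reading for as long as possible need not be optimal.

## Appendix A. Proofs

**Theorem 6** *For every te-set and every cost function: (i) some compatible temporal decision tree $\overline{\mathbf T}$ has $\mathcal X(\overline{\mathbf T})=\overline{\mathcal X}$; (ii) every compatible temporal decision tree $\mathbf T$ has $\mathcal X(\mathbf T)\ge\overline{\mathcal X}$.*

**Proof.** We begin with (ii). On a situation $x$, a compatible tree $\mathbf T$ reads only letters of $\mathbf{rec}(x)$. So every situation whose record extends $\mathbf{rec}(x)$ follows the same path. By (4), situations related by $\sim$ share a leaf, and hence so do all members of a class. Thus $[x]\subseteq\mathbf T(x)$ for every $x$, and (1), (2) and (3) give $\mathcal X(\mathbf T)\ge\overline{\mathcal X}$.

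For (i), let $\overline{\mathbf T}$ test $o_1,o_2,\ldots$ in turn and stop as soon as the word read is a record. Label each leaf $l$ with $\mathbf{Act}(\mathbb E_l)$. The times of the tests do not decrease, and on $x$ the tree stops at the latest at the end of $\mathbf{rec}(x)$, so it is a compatible temporal decision tree. Suppose that on $x$ it stops at the word $\mathbf{rec}(z)$. Every situation at that leaf, including $x$, has a record extending $\mathbf{rec}(z)$, and so lies in $[z]$ by (4). Thus $\overline{\mathbf T}(x)\subseteq[z]=[x]$. The reverse inclusion was shown above, so (2) and (3) agree term by term. ◇

**Proposition 8** *(i) In step 3, $\overline{\mathcal X}(S,O')$ is a nondecreasing function of the time chosen, and the safe times form a nonempty initial segment of the available times. (ii) The algorithm returns a compatible tree $\mathbf T$. We have $\mathcal X(\mathbf T)\ge\overline{\mathcal X}$, with equality if and only if every choice made is safe.*

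**Proof.** (i) Deleting observations can only add pairs to $\sim$. It can therefore only enlarge the classes and, by (1), only raise the cost (3). A later time deletes more observations. The earliest available time gives $O'=U$, deleting only observations that are constant on $S$. This leaves $\sim$ unchanged, so that time is safe.

(ii) Each $S_v$ is a proper subset of $S$, so the algorithm terminates. Availability enforces the deadlines, and the definition of $O'$ enforces the order of the times. Hence $\mathbf T$ is compatible, and Theorem 6 gives the inequality.

In a call that tests $o$, every $x\in S_v$ satisfies

$$[x]_{S,O}\ \subseteq\ [x]_{S,O'}\ =\ [x]_{S_v,O'}. \tag{5}$$

The inclusion was shown in (i). For the equality, note that $o\in O'$ and $t(o)\le\mathbf{Dl}(S)$. Members of $S$ related by $\sim$ thus agree on $o$, and a chain starting from $x$ never leaves $S_v$. By (1), (3) and the positivity of $P$, the choice is safe exactly when the inclusion in (5) leaves $c$ unchanged for every $x\in S$.

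In a call that returns a leaf, $c([x]_{S,O})=c(S)$ for every $x\in S$. This is clear if all actions in $S$ coincide. Otherwise no observation is available, so every member of $S$ is related by $\sim$ to a member with deadline $\mathbf{Dl}(S)$, and $S$ is a single class.

Along the path of $x$, the cost of its class is therefore a nondecreasing sequence from $c([x])$ to $c(\mathbf T(x))$. By (2), (3) and the positivity of $P$, we have $\mathcal X(\mathbf T)=\overline{\mathcal X}$ exactly when all these sequences are constant, that is, exactly when every choice is safe. ◇
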